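\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\dd}{\mathbf d}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\begin{document}
\title[Sharp convergence rates of DNN relaxations]{Sharp Convergence Rates of Doubly Nonnegative Relaxations for Nonnegative Rank-One Approximations of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how fast the doubly nonnegative (DNN) relaxations of Hu, Sun and Toh converge to the minimum of a multi-form over the nonnegative multi-sphere. Quantitative versions of P\'olya's theorem bound the error at order $r$ by $O(1/r)$. An effective Positivstellensatz is proved which lowers this to $O(1/r^2)$, with no assumption on the minimizers and with a constant that is polynomial in the dimensions. Then the order of the worst case error is found for every tensor format of even degrees. It is $\Theta(1/r^2)$, except for binary forms of degree at least four, where it is $\Theta(1/r^3)$, and for quadratic forms in at most four variables, where the relaxations are known to be exact.
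\end{abstract}
\keywords{Tensor, nonnegative rank-one approximation, multi-form, copositivity, doubly nonnegative relaxation, Positivstellensatz, convergence rate}
\subjclass[2020]{15A69; 90C22; 90C23; 14P10}
\maketitle

\section{Introduction}
Multi-way data in image analysis and statistics are often modelled by sums of nonnegative rank-one tensors, and a common way to fit such a model is to update one summand at a time \cite{SH}. Each update asks for a best nonnegative rank-one approximation. This amounts to minimizing a multi-form $f$ over a product of nonnegative unit spheres, and so does the test of whether a tensor is copositive. The minimization problem is NP-hard, so that one relies on relaxations to bound its optimal value $f_{\min}$.

Hu, Sun and Toh \cite{HST} introduced a hierarchy of \textit{doubly nonnegative (DNN) relaxations} for this purpose. A certificate of order $r$ writes a P\'olya multiple of the shifted objective as one sum of squares (SOS) plus one polynomial with nonnegative coefficients. The conic program therefore has a single semidefinite block and no localizing matrices. They extended P\'olya's theorem to multi-forms and deduced that the resulting lower bounds $\gamma_r$ tend to $f_{\min}$ \cite[Propositions~3.3 and~3.5]{HST}. They left the complexity of their Positivstellensatz open.

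The estimates of Powers and Reznick \cite{PR} and of de Klerk, Laurent and Parrilo \cite{dKLP} for P\'olya's theorem lead to $f_{\min}-\gamma_r=O(1/r)$. To our knowledge, this is the best rate available for the DNN hierarchy. It makes no use of the semidefinite block, and it cannot be improved without that block. Much more is known when the constraints may be multiplied by arbitrary sums of squares. The rate $O(1/r^2)$ was proved for the sphere \cite{FF}, the hypercube \cite{LS}, the simplex \cite{Slot} and products of such sets \cite{Mag}. Recently, Blomenhofer et al.\ \cite{BGH} announced, with formal proofs in Lean, the optimal rate $\Theta(1/r^4)$ for Putinar and Schm\"udgen certificates under a constraint qualification, and Zhao and Gan \cite{ZG} obtained this rate on tori. These upper bounds do not apply to DNN certificates, in which the products of the constraints have only constant multipliers. We shall see that the rate $O(1/r^4)$ is in fact false for them.

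This article settles the rate of the DNN hierarchy. Let $f$ have even degree $d_i$ in a group of $n_i$ variables for $i=1,\dots,p$, and put $n=\sum_in_i$ and $d=\sum_id_i$. We prove (cf.\ Theorem~\ref{thm:rate}) that
\[
0\le f_{\min}-\gamma_r\le C(d)\,n^6\prod_{i=1}^pn_i^{d_i/2}\;\frac{f_{\max}-f_{\min}}{r^2}\qquad\text{for all }r\geq1 .
\]
The exponent $2$ is optimal, already for a fixed biquadratic form in $2+2$ variables. More precisely, we find the order of the worst case error for all $(n_1,\dots,n_p)$ and $(d_1,\dots,d_p)$ (cf.\ Theorem~\ref{thm:exact}).

As in the work of Nie and Schweighofer \cite{NS}, the proof subtracts from the objective multiples of the constraints $x_i\ge0$ that are concentrated near the facets. The difficulty is that the multipliers must have nonnegative coefficients and still follow $\partial_if$ closely near the minimizers. They are built from affine pieces, which are supplied by Lemma~\ref{lem:affine}, the key step. The remainder is handled with a polynomial kernel, in the manner of \cite{FF,LS}.

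The article is organized in the following way. Section~\ref{sec:pre} recalls the hierarchy and introduces three cones of polynomials. Section~\ref{sec:homo} constructs the multipliers (cf.\ Sections~\ref{sec:local} and~\ref{sec:unity}), and then proves the Positivstellensatz (cf.\ Section~\ref{sec:pos}) and the error bounds (cf.\ Section~\ref{sec:dnn}). Matching examples are given in Section~\ref{sec:ex}, and conclusions are drawn in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
Throughout, $n_i\ge2$, the degrees $d_i\ge2$ are even, $\dd=(d_1,\dots,d_p)$, and $n$ and $d$ are as above. \textit{The letters $C,C_0,C_1,\dots$ denote positive constants that depend only on $d$}, and the value of $C$ may change from one occurrence to the next. The vector of all ones is $\e$, the Euclidean norm is $\|\cdot\|$, and $\Delta_n$ is the standard simplex in $\R^n$. Squares, square roots and positive parts $\x_+$ of vectors are taken componentwise.

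\subsection{Nonnegative tensor approximation and its relaxations}
Let $\x=(\x^{(1)},\dots,\x^{(p)})$ with $\x^{(i)}\in\R^{n_i}$. A \textit{multi-form} of degree $\dd$ is a polynomial that is homogeneous of degree $d_i$ in $\x^{(i)}$ for each $i$. For such an $f$, let $f_{\min}$ and $f_{\max}$ be its extreme values on the nonnegative multi-sphere
\[
\{\x\colon \x^{(i)}\ge\mathbf 0,\ \|\x^{(i)}\|=1,\ i=1,\dots,p\}.
\]
If $f(\x)=-\langle\mathcal A,(\x^{(1)})^{\otimes d_1}\otimes\dots\otimes(\x^{(p)})^{\otimes d_p}\rangle$ for a partially symmetric tensor $\mathcal A$, then $\max\{0,-f_{\min}\}$ is the norm of a best nonnegative rank-one approximation of $\mathcal A$ with the same symmetry. In this problem an odd degree is made even by adding one variable \cite[Sections~2.1 and~3.1]{HST}.

For $\eta\in\mathbb N^p$, put
\[
g(\x):=\prod_{i=1}^p\|\x^{(i)}\|^{d_i},\qquad \Pi_\eta(\x):=\prod_{i=1}^p(\e\tp\x^{(i)})^{\eta_i}.
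\]
Let $\Sigma^+_{\dd+2\eta}$ consist of all $\sigma+h$, where $\sigma$ and $h$ are multi-forms of degree $\dd+2\eta$, $\sigma$ is SOS, and $h$ has nonnegative coefficients. The DNN bound of \cite{HST} is
\begin{equation}\label{eq:dnn}
\gamma_\eta:=\sup\big\{\gamma\colon \Pi_{2\eta}\,(f-\gamma g)\in\Sigma^+_{\dd+2\eta}\big\}\le f_{\min}.
\end{equation}
We write $\gamma_r$ when $\eta=(r,\dots,r)$.

\subsection{Cones of polynomials on the simplex}
For a form $P$ of degree $D$ on $\R^n$, let $\mx P$ be the largest absolute value of an entry of its symmetric tensor. It is the least $c$ such that both $c(\e\tp\x)^D\pm P$ have nonnegative coefficients. Hence $\mx{PQ}\le\mx P\mx Q$. Multilinearity gives
\begin{equation}\label{eq:der}
|\nabla^lP(\x)[\mathbf v_1,\dots,\mathbf v_l]|\le D^l\mx P\,\|\x\|_1^{D-l}\,\|\mathbf v_1\|_1\cdots\|\mathbf v_l\|_1\qquad(0\le l\le D).
\end{equation}
By polarization, the entry with indices $j_1,\dots,j_D$ is $\frac1{D!}\sum_{S\subseteq\{1,\dots,D\}}(-1)^{D-|S|}P(\sum_{l\in S}\e_{j_l})$, where the $\e_j$ are the standard basis vectors. Since $2^DD^D/D!\le6^D$,
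\begin{equation}\label{eq:polar}
\max_{\Delta_n}|P|\le\mx P\le6^D\max_{\Delta_n}|P|.
\end{equation}

In the following three cones, polynomials that agree on $\mathbb H:=\{\x\in\R^n\colon\e\tp\x=1\}$ are identified. The cone $\Sigma_D$ consists of the SOS polynomials of degree at most $D$, and $\cN_D$ of the polynomials of degree at most $D$ with nonnegative coefficients. The auxiliary convex cone $\cT_D$ is generated by the products
\[
q^2\prod_{l=1}^L(1+R_l),\qquad L\ge0,\quad 2\deg q+\sum_l\deg R_l\le D,
\]
in which each $R_l$ is a form of positive degree with $\mx{R_l}\le2^{-\deg R_l}$. Clearly $\cT_D\cT_{D'}\subseteq\cT_{D+D'}$. We shall use the following facts.
\begin{itemize}
\item[(a)] A quadratic polynomial that is nonnegative on $\mathbb H$ lies in $\Sigma_2\subseteq\cT_2$.
\item[(b)] If $R$ is a form of degree $D$, then $2^D\mx R\pm R\in\cT_D$.
\item[(c)] A polynomial of degree at most $D$ in one variable $x_j$ that is nonnegative on $[-2,2]$ lies in $\cT_D$. Indeed, by the Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{Sz}, it equals $q_0^2+(4-x_j^2)q_1^2$ or $(2+x_j)q_0^2+(2-x_j)q_1^2$, with both terms of degree at most $D$.
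\item[(d)] If $P'\pm P\in\cT_D$ and $Q'\pm Q\in\cT_{D'}$, then $P'Q'\pm PQ\in\cT_{D+D'}$, because
\[
2(P'Q'\pm PQ)=(P'+P)(Q'\pm Q)+(P'-P)(Q'\mp Q).
\]
\end{itemize}

The factors $1+R_l$ can be removed at an exponentially small cost by truncating the power series of their square roots. This device is known; see for example \cite[Sections~3 and~5.1]{ZG}.

\begin{lemma}\label{lem:remove}
Let $D\ge n$, let $P\in\cT_D+\cN_D$, and suppose that $P\le A$ on $\Delta_n$. Then $P+2^{-D}A\in\Sigma_{20D}+\cN_{20D}$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $P=h+\sum_\nu q_\nu^2G_\nu$, where $h\in\cN_D$ and the sum has at most $\binom{D+n-1}{D}\le4^D$ generators of $\cT_D$. We may take each $q_\nu$ to be a form. On $\Delta_n$ we have $G_\nu\ge2^{-D}$, and hence $q_\nu^2\le2^DA$. Thus $\mx{q_\nu^2}\le12^DA$ by \eqref{eq:polar}.

Fix $G_\nu=\prod_l(1+R_l)$, and let $Y_a$ be the component of degree $a$ of the formal series $\prod_l\sum_b\binom{1/2}{b}R_l^b$. As $\sum_b|\binom{1/2}{b}|=2$, we have $\sum_a2^a\mx{Y_a}\le2^D$. Put $S_\nu:=\sum_{a\le9D}Y_a$. Then $S_\nu^2-G_\nu$ is the sum of the forms $Y_aY_b$ with $a,b\le9D<a+b$, and their norms add up to at most $2^{-9D}4^D$. Therefore $P-h-\sum_\nu(q_\nu S_\nu)^2$ is a sum of forms of degree at most $19D$ whose norms add up to at most $(4\cdot12\cdot4/2^9)^DA\le2^{-D}A$. Adding $2^{-D}A$ to it gives an element of $\cN_{19D}$.
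\end{proof}

\section{Homogeneous Polynomials}\label{sec:homo}
We first treat a single simplex, from which the case of multi-forms will follow by restriction. Until the end of the proof of Proposition~\ref{prop:simplex}, $F$ is a form of degree $d$ on $\R^n$ such that
\begin{equation}\label{eq:standing}
F\ge0\ \text{ on }\R^n_+\qquad\text{and}\qquad\mx F\le1 .
\end{equation}
All Taylor estimates for $F$ rest on \eqref{eq:der}, so their constants do not depend on $n$.

\subsection{Local multipliers}\label{sec:local}
Let $\mathbb K:=\{\x\in\R^n_+\colon\|\x\|_1\le2\}$. For $\x,\z\in\R^n_+$, define
\[
H(\x,\z):=\|\sqrt\x-\sqrt\z\|^2\le\|\x-\z\|_1 .
\]
The next lemma replaces $\partial_iF$ near a point $\z$ by an affine function that is almost nonnegative, at an error controlled by $\sqrt F$. The fourth order scaling in its proof, and the domination of the cubic Taylor term by the even ones, come from the analysis of nonnegative functions by Fefferman and Phong \cite{FP}; compare also \cite[Lemma~10.6]{ZG}.

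\begin{lemma}\label{lem:affine}
For every $\z\in\R^n_+$ and $i\in\{1,\dots,n\}$, there is an affine function $\lambda$ with $\|\nabla\lambda\|_\infty\le C$ such that, for all $\x\in\mathbb K$,
\[
\lambda(\x)\ge-CH(\x,\z)\qquad\text{and}\qquad|\lambda(\x)-\partial_iF(\x)|\le C\big(\sqrt{F(\x)}+H(\x,\z)\big).
\]
\end{lemma}

\begin{proof}
If $\|\z\|_1>9$, then $H(\cdot,\z)\ge1$ on $\mathbb K$ and we take $\lambda=0$. Assume that $\|\z\|_1\le9$.

\textit{Step 1: choice of a center.} Let $T(\x):=\sum_j(x_j-z_j)^2/(x_j+z_j)$, where the $j$th term is read as $x_j$ if $z_j=0$. For $z_j>0$ we have $\partial_jT=(x_j-z_j)(x_j+3z_j)/(x_j+z_j)^2$. Thus, on $\R^n_+$,
\[
H(\x,\z)\le T(\x)\le2H(\x,\z),\qquad\|\nabla T\|_\infty\le3,\qquad\sum_jx_j(\partial_jT)^2\le9T .
\]
Let $\w$ minimize the coercive function $F+T^2$ on $\R^n_+$, and denote the minimum by $\tau^4$ with $\tau\geq0$. Then $\tau^4\le F(\z)\le C$, $F(\w)\le\tau^4$ and $H(\w,\z)\le T(\w)\le\tau^2$. In particular, $\|\w\|_1\le C$. With $\theta:=-2T(\w)\nabla T(\w)$, the optimality conditions give
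\begin{equation}\label{eq:kkt}
\nabla F(\w)=\nu+\theta,\quad\nu\ge\mathbf 0,\quad\nu_jw_j=0\ \text{for all }j,\quad\|\theta\|_\infty\le6\tau^2,\quad\sum_jw_j\theta_j^2\le36\tau^6 .
\end{equation}
Fix $C_0\ge1$ such that $\|\sqrt\x-\sqrt\w\|\le C_0$ for all $\x\in\mathbb K$.

\textit{Step 2: comparison with a quadratic form.} Let $\Omega:=2\operatorname{diag}(\sqrt\w)$. For $\delta\in\R^n$, put
\begin{gather*}
G(\delta):=F\big((\sqrt\w+\delta)^2\big)=F(\w+\Omega\delta+\delta^2)\ge0,\qquad\kappa:=\tau^2+\|\delta\|^2,\\
Q_0(\delta):=\tfrac12\nabla^2F(\w)[\Omega\delta,\Omega\delta],\qquad P(\delta):=Q_0(\delta)+\nu\tp\delta^2 .
\end{gather*}
Since $\|\Omega\delta\|_1\le C\|\delta\|$ and $\|\delta^2\|_1=\|\delta\|^2$, the homogeneous components of $G$ satisfy $|G_l(\delta)|\le C\|\delta\|^l$. By \eqref{eq:kkt},
\[
0\le G_0\le\tau^4,\qquad|G_1|=|\theta\tp\Omega\delta|\le12\tau^3\|\delta\|,\qquad|G_2-P|=|\theta\tp\delta^2|\le6\tau^2\|\delta\|^2 .
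\]
Hence $|G-P-G_3|\le C\kappa^2$ for $\|\delta\|\le C_0$. It follows that $P+G_3\ge-C\kappa^2$ on all of $\R^n$, this being trivial when $\|\delta\|\ge1$. Evaluating this inequality at $\pm2\delta$ gives $|G_3|\le P/2+C\kappa^2$. Consequently,
\begin{equation}\label{eq:GP}
\tfrac12P-C\kappa^2\le G\le\tfrac32P+C\kappa^2\qquad(\|\delta\|\le C_0),
\end{equation}
and $P\ge-C\kappa^2$ everywhere. Restricting the last inequality to $\|\delta\|=\tau$, or letting $\delta\to\mathbf 0$ if $\tau=0$, we obtain $P\ge-C_1\tau^2\|\delta\|^2$ by homogeneity.

Let $\delta'$ be obtained from $\delta$ by setting to zero the coordinates $j$ with $w_j=0$. Then $\Omega\delta'=\Omega\delta$ and $P(\delta')=Q_0(\delta)\le P(\delta)$. Thus the quadratic form $Q:=Q_0+C_1\tau^2\|\delta\|^2$ is positive semidefinite, and \eqref{eq:GP} yields
\begin{equation}\label{eq:GQ}
\sqrt{Q(\delta)}\le C\big(\sqrt{G(\delta)}+\kappa\big),\qquad\sqrt{G(\delta')}\le C\big(\sqrt{Q(\delta)}+\kappa\big)\qquad(\|\delta\|\le C_0).
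\end{equation}

\textit{Step 3: separation.} Let $\x\ge\mathbf 0$ with $\|\x\|_1\le C$. For $0\le t\le C$ we have $0\le F(\x+t\e_i)\le F(\x)+t\,\partial_iF(\x)+Ct^2$. Taking $t=\sqrt{F(\x)}$, or $t\downarrow0$ if $F(\x)=0$, gives a one-sided version of Glaeser's inequality \cite{Gl},
\begin{equation}\label{eq:glaeser}
\partial_iF(\x)\ge-C\sqrt{F(\x)} .
\end{equation}
Put $\mathbf c:=\nabla\partial_iF(\w)$ and $\Lambda(\delta):=\partial_iF(\w)+\mathbf c\tp\Omega\delta$, so that $\Lambda(\delta')=\Lambda(\delta)$. By Taylor's formula,
\begin{equation}\label{eq:Lambda}
\big|\partial_iF\big((\sqrt\w+\delta)^2\big)-\Lambda(\delta)\big|\le C\|\delta\|^2\qquad(\|\delta\|\le C_0).
\end{equation}
Apply \eqref{eq:glaeser} and \eqref{eq:Lambda} at $(\sqrt\w+\delta')^2$, and use the second inequality of \eqref{eq:GQ}. We get
\[
-\Lambda(\delta)-C_2\kappa\le C_2\sqrt{Q(\delta)} .
\]
After enlarging $C_2$, this holds on all of $\R^n$, since $|\Lambda|\le C\kappa$ when $\|\delta\|\ge1$. The left side is concave and the right side is a seminorm, so some affine function lies between them. Its constant term is nonpositive, and therefore its linear part $u$ satisfies
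\begin{equation}\label{eq:u}
\Lambda+u\ge-C_2\kappa\qquad\text{and}\qquad|u|\le C_2\sqrt Q\le C\|\Omega\delta\|_1+C\tau\|\delta\| .
\end{equation}
A linear function dominated by a sum of two seminorms is a sum of two linear functions, each dominated by one of them \cite[Theorem~23.8]{Ro}. Hence $u(\delta)=\mathbf v\tp\Omega\delta+\tilde{\mathbf v}\tp\delta$, with $\|\mathbf v\|_\infty\le C$ and $\|\tilde{\mathbf v}\|\le C\tau$.

\textit{Step 4: the affine function.} Let $\lambda_0(\x):=\partial_iF(\w)+(\mathbf c+\mathbf v)\tp(\x-\w)$. For $\x\in\mathbb K$, take $\delta:=\sqrt\x-\sqrt\w$. Then $\x-\w=\Omega\delta+\delta^2$, and so $|\lambda_0(\x)-\Lambda(\delta)-u(\delta)|\le C\kappa$. By \eqref{eq:u}, \eqref{eq:Lambda} and the first inequality of \eqref{eq:GQ},
\[
\lambda_0(\x)\ge-C_3\kappa,\qquad|\lambda_0(\x)-\partial_iF(\x)|\le C\big(\sqrt{F(\x)}+\kappa\big).
\]
The triangle inequality gives $\kappa\le3\tau^2+2H(\x,\z)$, and the minimality of $\tau^4$ gives $\tau^2\le\sqrt{F(\x)}+2H(\x,\z)$. Thus $\lambda:=\lambda_0+3C_3\tau^2$ has the required properties.
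\end{proof}

These affine functions will be compared with the Lagrange multipliers of a projected gradient step.

\begin{lemma}\label{lem:prox}
For every $\y\in\R^n_+$ with $\|\y\|_1\le1$, there are $\y'\in\mathbb K$, $\mu\in\R^n_+$ and $E\ge F(\y')$ such that $\|\y'-\y\|_1+\|\mu-\nabla F(\y')\|_\infty\le C\sqrt E$ and
\[
F(\x)-\mu\tp\x-E/2+Cn\|\x-\y\|^2\in\cT_d .
\]
\end{lemma}

\begin{proof}
Choose $M\ge2d$, depending only on $d$, such that $|\nabla^2F[\mathbf v,\mathbf v]|\le M\|\mathbf v\|_1^2$ on $\mathbb K$. Let $\y'$ minimize $\nabla F(\y)\tp(\y'-\y)+\frac M2\|\y'-\y\|_1^2$ over $\R^n_+$, and put $\varrho:=\|\y'-\y\|_1$. The minimum is nonpositive, so $\varrho\le2d/M\le1$ and $\y'\in\mathbb K$. By optimality, there is a vector $\xi$ with $\|\xi\|_\infty\le1$ and $\xi\tp(\y'-\y)=\varrho$ such that
\[
\mu:=\nabla F(\y)+M\varrho\,\xi\ge\mathbf 0\qquad\text{and}\qquad\mu\tp\y'=0 .
\]
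Then
\[
E:=F(\y)-\mu\tp\y=F(\y)+\nabla F(\y)\tp(\y'-\y)+M\varrho^2\ge F(\y')+M\varrho^2/2 ,
\]
and the first assertions follow.

With $\mathbf v:=\x-\y$, Taylor's formula gives, on $\mathbb H$,
\[
F(\x)-\mu\tp\x=E-M\varrho\,\xi\tp\mathbf v+\sum_{j,l}R_{jl}v_jv_l,\qquad
R_{jl}:=\int_0^1(1-t)(\partial_j\partial_lF)\big(t\x+(1-t)(\e\tp\x)\y\big)\,dt .
\]
The quadratic polynomial $E/2-M\varrho\,\xi\tp\mathbf v+Mn\|\mathbf v\|^2$ is nonnegative, so it lies in $\cT_2$. Each $R_{jl}$ is a form of degree $d-2$, and $\mx{R_{jl}}\le d^2$ because $\|t\e_a+(1-t)\y\|_1\le1$ for all $a$. By (b) and (d), $R_{jl}v_jv_l+C(v_j^2+v_l^2)\in\cT_d$. It remains to sum over $j$ and $l$.
\end{proof}

\subsection{Two partitions of unity}\label{sec:unity}
Fix an integer $k\ge2$, and let $m:=2nk$. For $a=0,\dots,k$, put $z_a:=2a/k$ and
\begin{gather*}
b_a(s):=\binom ka\Big(\frac s2\Big)^a\Big(1-\frac s2\Big)^{k-a},\qquad\rho_a(s):=\frac{(s-z_a)^2}{z_a+2/k}+\frac4k,\\
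\beta(s):=(1-s/2)^m,\qquad B(s):=1+\beta(s)^3,\qquad\psi(s):=s+4\beta(s)/m .
\end{gather*}
The Bernstein polynomials $b_a$ add up to one, but those with odd $a$ change sign at the origin. We majorize them by the polynomials $\tilde b_a:=\psi\,b_a/s$ for odd $a$, and we put $\tilde b_a:=b_a$ for even $a$.

\begin{lemma}\label{lem:uni}
On $[-2,2]$ we have $|s|\le\psi$, $|b_a|\le\tilde b_a$, and
\begin{equation}\label{eq:uni}
\sum_a\tilde b_a\le1+\frac Bn,\qquad\sum_a\tilde b_a\rho_a\le\frac{CB}k,\qquad\psi b_0\rho_0\le\frac{CB}{k^2},\qquad\psi b_0\le\frac{CB}k .
\end{equation}
Moreover, there are numbers $t_0,\dots,t_{m+1}\ge0$ and polynomials $J_0,\dots,J_{m+1}$ of degree at most $m$ such that, on $[-2,2]$,
\begin{equation}\label{eq:kernel}
J_l\ge0,\qquad\sum_lJ_l=1,\qquad\sum_lJ_l(s)(s-t_l)^2\le\frac{CB(s)}{m^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u:=s/2$, $\Theta:=|u|+1-u$ and $\hat\beta:=\max\{1,\beta\}$, so that $\hat\beta^3\le B$. If $u<0$, then $\beta\ge m|u|$. This gives $|s|\le\psi$, and hence $|b_a|\le\tilde b_a$. If $u<0$, we also have
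\begin{equation}\label{eq:neg}
\max\{\Theta^k,(1+k|u|)^2,b_0\}\le(1+|u|)^{2k}\le\beta .
\end{equation}
If $u\ge0$, then $\Theta=1$ and $\beta(1+ku)^2\le\exp(2ku-mu)\le1$. So $\Theta^k\le\hat\beta$ and $\beta(1+k|u|)^2\le\hat\beta^2$ in both cases. Next,
\[
\rho_a=\frac2k\cdot\frac{(ku-a)^2}{a+1}+\frac4k\le\frac6k(a+1)(1+k|u|)^2,\qquad\sum_a|b_a|=\Theta^k,\qquad\sum_{a\ge1}a\Big|\frac{b_a}s\Big|=\frac k2\Theta^{k-1}.
\]
Since $\tilde b_a-b_a=(4\beta/m)\,b_a/s$ for odd $a$, it follows that
\[
\sum_a(\tilde b_a-b_a)\le\frac{2k}m\hat\beta^2\le\frac Bn,\qquad\sum_a(\tilde b_a-b_a)\rho_a\le\frac{24}m\hat\beta^3 .
\]
This proves the first bound in \eqref{eq:uni}, and reduces the second to a bound on $\sum_ab_a\rho_a$. For $u<0$, that sum is at most $\frac6k(1+k|u|)^3\Theta^k\le6B/k$. For $u\ge0$, it is at most $8/k$. Indeed, $\sum_ab_a/(a+1)\le\min\{1,1/(ku)\}$, and therefore
\[
\sum_ab_a\frac{(ku-a)^2}{a+1}=(ku+1)^2\sum_a\frac{b_a}{a+1}-(ku+1)\le2 .
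\]
The product $\psi b_0\rho_0$ is at most $12k^{-2}(1+ku)^3\exp(-ku)$ for $u\ge0$, and at most $24\beta^3/(mk)$ for $u<0$ by \eqref{eq:neg}. This proves the third bound. The fourth follows from $\rho_0\ge4/k$.

For \eqref{eq:kernel}, take the Fej\'er--Korovkin kernel
\[
J(\vartheta):=\frac2{m+2}\Big|\sum_{j=0}^m\sin\frac{(j+1)\pi}{m+2}\,\exp(\mathrm ij\vartheta)\Big|^2 .
\]
It is even, its mean is one, and the mean of $J(\vartheta)\cos\vartheta$ is $\cos\frac\pi{m+2}$. With $\vartheta_l:=2\pi l/(m+2)$, define
\[
J_l(2\cos\vartheta):=\frac{J(\vartheta-\vartheta_l)+J(\vartheta+\vartheta_l)}{2(m+2)},\qquad t_l:=\max\{0,2\cos\vartheta_l\}.
\]
Averaging over the nodes $\vartheta_l$ gives the mean of every trigonometric polynomial of degree at most $m+1$. Thus $\sum_lJ_l=1$. Since $(2\cos\vartheta-2\cos\vartheta_l)^2\le8(1-\cos(\vartheta\pm\vartheta_l))$, we also get
\[
\sum_lJ_l(s)(s-2\cos\vartheta_l)^2\le8\Big(1-\cos\frac\pi{m+2}\Big)\le\frac{4\pi^2}{m^2}.
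\]
Finally, $|s-t_l|\le|s-2\cos\vartheta_l|+\max\{0,-s\}$ and $\max\{0,-s\}\le2\beta/m$.
\end{proof}

For $\alpha\in\{0,\dots,k\}^n$, put $\z_\alpha:=2\alpha/k$ and
\[
b_\alpha(\x):=\prod_jb_{\alpha_j}(x_j),\qquad\tilde b_\alpha(\x):=\prod_j\tilde b_{\alpha_j}(x_j),\qquad\rho_\alpha(\x):=\sum_j\rho_{\alpha_j}(x_j).
\]
Since $1-x_j/2=\e\tp\x-x_j/2$ on $\mathbb H$, we have $b_\alpha\in\cN_{nk}$.

\begin{lemma}\label{lem:mult}
For each $\alpha$ and $i$, there is a quadratic polynomial $\ell_{\alpha,i}\in\cN_k$ with the following property. For every $\y$ as in Lemma~\ref{lem:prox}, with the corresponding $\mu$ and $E$,
\begin{equation}\label{eq:mult}
|\ell_{\alpha,i}(\x)-\mu_i|\le C\big(\sqrt E+k\|\x-\y\|^2+\rho_\alpha(\x)\big)\qquad\text{for all }\x\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
For $s\ge0$ we have $(\sqrt s-\sqrt{z_a})^2\le2\rho_a(s)$. This follows from $s\le\rho_0(s)$ if $a=0$, and from $(\sqrt s-\sqrt{z_a})^2\le(s-z_a)^2/z_a$ otherwise. Thus $H(\cdot,\z_\alpha)\le2\rho_\alpha$ on $\R^n_+$. Let $\lambda$ be given by Lemma~\ref{lem:affine} for $\z_\alpha$ and $i$. Then $\lambda\ge-C_4\rho_\alpha$ on $\Delta_n$, and we put $\ell_{\alpha,i}:=\lambda+2C_4\rho_\alpha$.

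Expand on $\mathbb H$ in the basis $\binom k{k\xi}\x^{k\xi}$, indexed by $\xi\in\Delta_n\cap\frac1k\mathbb Z^n$. The coefficient of an affine function is its value at $\xi$, and the coefficient of $x_j^2$ is $\xi_j^2-\xi_j(1-\xi_j)/(k-1)\ge\xi_j^2-2\xi_j/k$. Since
\[
\frac{2\xi_j}k\le\frac{(\xi_j-z_a)^2}2+\frac2k\Big(z_a+\frac2k\Big),
\]
the coefficient of $\rho_\alpha$ is at least $\rho_\alpha(\xi)/2$. Hence $\ell_{\alpha,i}\in\cN_k$.

Now let $\x\in\R^n$. Lemma~\ref{lem:affine} at the point $\y'$, together with Lemma~\ref{lem:prox}, gives
\begin{align*}
|\lambda(\x)-\mu_i|&\le C\|\x-\y'\|_1+|\lambda(\y')-\partial_iF(\y')|+|\partial_iF(\y')-\mu_i|\\
&\le C\big(\|\x-\y'\|_1+\sqrt E+H(\y',\z_\alpha)\big).
\end{align*}
Furthermore,
\begin{gather*}
H(\y',\z_\alpha)\le2H(\y',\x_+)+2H(\x_+,\z_\alpha)\le2\|\x-\y'\|_1+4\rho_\alpha(\x),\\
\|\x-\y'\|_1\le C\sqrt E+\|\x-\y\|_1\le C\sqrt E+k\|\x-\y\|^2+n/k .
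\end{gather*}
As $n/k\le\rho_\alpha(\x)$, the bound \eqref{eq:mult} follows.
\end{proof}

\subsection{An effective Positivstellensatz}\label{sec:pos}
We now assemble the local multipliers into one certificate.

\begin{proposition}\label{prop:simplex}
If $F$ satisfies \eqref{eq:standing}, then $F+Cn^6/N^2\in\Sigma_N+\cN_N$ for every integer $N\ge d$.
\end{proposition}

\begin{proof}
Let $k\ge2$ and $m=2nk$. In this proof, $P\preceq Q$ means that $Q-P\in\cT_{Cnm}$. By (a) and (c), the inequalities of Lemmas~\ref{lem:uni} and~\ref{lem:mult} have certificates in $\cT_{Cm}$, an absolute value being read as two inequalities. By (d), up to $Cn$ such inequalities may be multiplied together. No longer product will occur.

Define
\[
h:=\sum_{i=1}^n\sum_{\alpha:\,\alpha_i=0}x_ib_\alpha\ell_{\alpha,i},\qquad
W:=\sum_{i=1}^n\sum_{\alpha:\,\alpha_i=0}\psi(x_i)\tilde b_\alpha,\qquad
W':=\sum_{i=1}^n\sum_{\alpha:\,\alpha_i=0}\psi(x_i)\tilde b_\alpha\rho_\alpha .
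\]
Then $h\in\cN_{nk+k+1}$ and $W,W'\succeq0$. Let $\y$, $\mu$ and $E$ be as in Lemma~\ref{lem:prox}. Since $\sum_{\alpha:\,\alpha_i=0}b_\alpha=b_0(x_i)$,
\[
\mu\tp\x-h=\sum_i\mu_i\,x_i\big(1-b_0(x_i)\big)+\sum_i\sum_{\alpha:\,\alpha_i=0}x_ib_\alpha(\mu_i-\ell_{\alpha,i}).
\]
The polynomial $s(1-b_0(s))$ is nonnegative on $[-2,2]$, so the first sum is $\succeq0$. In the second sum, we multiply $\pm x_ib_\alpha\preceq\psi(x_i)\tilde b_\alpha$ by \eqref{eq:mult}. Together with Lemma~\ref{lem:prox}, this gives
\[
F-h\succeq E/2-Cn\|\x-\y\|^2-C\big(\sqrt E+k\|\x-\y\|^2\big)W-CW' .
\]
The terms containing $E$ are removed by completing the square $\frac12(\sqrt E-CW)^2$. Hence
\begin{equation}\label{eq:eachy}
F-h\succeq-C\big((n+kW)\|\x-\y\|^2+W^2+W'\big)\qquad\text{for all }\y\in\R^n_+\text{ with }\|\y\|_1\le1 .
\end{equation}
Note that $h$, $W$ and $W'$ do not depend on $\y$.

Next we average over $\y$. For $\omega\in\{0,\dots,m+1\}^n$, put
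\[
J_\omega:=\prod_jJ_{\omega_j}(x_j)\succeq0,\qquad\mathbf t_\omega:=(t_{\omega_1},\dots,t_{\omega_n}),\qquad\y_\omega:=\frac{\mathbf t_\omega}{\max\{1,\e\tp\mathbf t_\omega\}} .
\]
For $\x\in\mathbb H$, we have $\|\mathbf t_\omega-\y_\omega\|\le|\e\tp\mathbf t_\omega-1|\le\sqrt n\|\x-\mathbf t_\omega\|$. Thus $\|\x-\y_\omega\|^2\preceq4n\|\x-\mathbf t_\omega\|^2$ by (a), and \eqref{eq:kernel} shows that
\[
0\preceq V:=\sum_\omega J_\omega\|\x-\y_\omega\|^2\preceq\frac{Cn}{m^2}\sum_jB(x_j).
\]
Multiplying \eqref{eq:eachy} for $\y=\y_\omega$ by $J_\omega$ and summing over $\omega$, we obtain
\begin{equation}\label{eq:avg}
F-h\succeq-C\big((n+kW)V+W^2+W'\big).
\end{equation}

It remains to bound the right side. Let $U:=\prod_j(1+B(x_j)/n)$. Expanding the product shows that $\sum_jB(x_j)\preceq nU$, and that every partial product of $U$, including $1$, is $\preceq U$. The sums over $\alpha$ in $W$, and in $W'$ after expanding $\rho_\alpha$, factor over the coordinates. Therefore \eqref{eq:uni} gives
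\begin{gather*}
V\preceq\frac C{k^2}U,\qquad W\preceq\frac Ck\sum_iB(x_i)\,U\preceq\frac{Cn}kU^2,\\
W'\preceq\frac C{k^2}\Big(\sum_iB(x_i)+\sum_{i\ne j}B(x_i)B(x_j)\Big)U\preceq\frac{Cn^2}{k^2}U^3 .
\end{gather*}
By \eqref{eq:avg}, $F-h+Cn^2k^{-2}U^4\succeq0$. Each of the $4n$ factors $1+B(x_j)/n$ of $U^4$ lies in $\cN_{3m}$, and so does
\[
\Big(1+\frac2n\Big)-\Big(1+\frac{B(x_j)}n\Big)=\frac{x_j}{2n}\sum_{l=0}^{3m-1}\Big(1-\frac{x_j}2\Big)^l .
\]
Telescoping gives $(1+2/n)^{4n}-U^4\in\cN_{12nm}$, and $(1+2/n)^{4n}\le\exp(8)$. We have proved that
\[
F+Cn^2/k^2\in\cT_D+\cN_D\qquad\text{with }D=C_5n^2k,
\]
where $C_5$ is a positive integer. Since $F\le1$ on $\Delta_n$ and $2^{-D}\le k^{-2}$, Lemma~\ref{lem:remove} yields $F+Cn^2/k^2\in\Sigma_{20D}+\cN_{20D}$.

If $N\ge40C_5n^2$, the claim follows with $k=\lfloor N/(20C_5n^2)\rfloor$. Otherwise it follows from $F+1\in\cN_d$, after enlarging $C$.
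\end{proof}

\begin{theorem}[Effective Positivstellensatz]\label{thm:pos}
Let $f$ be a multi-form of degree $\dd$ with $0\le f\le A$ on $\Delta_{n_1}\times\dots\times\Delta_{n_p}$. Let $\eta\in\mathbb N^p$ and $r:=\min_i\eta_i\ge1$. Then
\begin{equation}\label{eq:pos}
\Pi_{2\eta}\Big(f+\frac{Cn^6A}{r^2}\,\Pi_{\dd}\Big)\in\Sigma^+_{\dd+2\eta}.
\end{equation}
If moreover $f\ge\varepsilon>0$ on the joint simplex, then $\Pi_{2\eta}f\in\Sigma^+_{\dd+2\eta}$ whenever $r\ge Cn^3\sqrt{A/\varepsilon}$.
\end{theorem}

\begin{proof}
Regard $f$ as a form of degree $d$ on $\R^n$. By multi-homogeneity, $f\ge0$ on $\R^n_+$ and $f\le A$ on $\Delta_n$. Thus $\mx f\le6^dA$ by \eqref{eq:polar}. In particular, $f+d!\,6^dA\,\Pi_\dd$ has nonnegative coefficients, which proves \eqref{eq:pos} when $2r<d$.

If $2r\ge d$, Proposition~\ref{prop:simplex} gives $f+Cn^6A/r^2=\sum_\nu q_\nu^2+h$ on $\mathbb H$, where $\deg q_\nu\le r$ and $h$ has nonnegative coefficients and degree at most $2r$. If $\e\tp\x^{(i)}=1$ for all $i$, then $\x/p\in\mathbb H$, and hence
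\[
f(\x)+p^dCn^6A/r^2=p^d\sum_\nu q_\nu(\x/p)^2+p^dh(\x/p).
\]
Using the linear forms $\e\tp\x^{(i)}$, homogenize each $q_\nu(\x/p)$ to degree $\dd/2+\eta$, and $h(\x/p)$ to degree $\dd+2\eta$. Two multi-forms of the same degree coincide if they agree whenever $\e\tp\x^{(i)}=1$ for all $i$. Since $p\le d$, this proves \eqref{eq:pos}. For the last assertion, apply \eqref{eq:pos} to $f-\varepsilon\Pi_\dd$.
\end{proof}

The square root is due to the SOS term. For even $N$, the middle Bernstein coefficient of degree $N$ of $(x_1-x_2)^2+\varepsilon$ is $\varepsilon-1/(N-1)$. So nonnegative coefficients alone require a degree of order $1/\varepsilon$.

\subsection{Convergence rate of the DNN relaxations}\label{sec:dnn}
We can now prove the main error bound.

\begin{theorem}[Quadratic Rate]\label{thm:rate}
Let $f$ be a multi-form of degree $\dd$, let $\eta\in\mathbb N^p$, and let $r:=\min_i\eta_i\ge1$. Then
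\[
0\le f_{\min}-\gamma_\eta\le C\,n^6\prod_{i=1}^pn_i^{d_i/2}\;\frac{f_{\max}-f_{\min}}{r^2},
\]
where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
On the joint simplex we have $g\le1$, and thus $0\le f-f_{\min}g\le f_{\max}-f_{\min}$. Apply \eqref{eq:pos} to $f-f_{\min}g$. Each $n_i\|\x^{(i)}\|^2-(\e\tp\x^{(i)})^2$ is SOS, so by telescoping
\begin{equation}\label{eq:gPi}
\Big(\prod_in_i^{d_i/2}\Big)g-\Pi_\dd\quad\text{is SOS}.
\end{equation}
As $\Pi_{2\eta}$ is a square, $\Pi_\dd$ may be replaced by $(\prod_in_i^{d_i/2})g$ in \eqref{eq:pos}. The result then follows from \eqref{eq:dnn}.
\end{proof}

For the approximation of a tensor $\mathcal A$ with Hilbert--Schmidt norm $\|\mathcal A\|$, we have $f_{\max}-f_{\min}\le2\|\mathcal A\|$. Hence $\max\{0,-\gamma_r\}$ exceeds the norm of the best nonnegative rank-one approximation by $O(\|\mathcal A\|/r^2)$, uniformly over all tensors of a given format.

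For binary forms, one more power of $r$ is gained.

\begin{proposition}\label{prop:binary}
If $p=1$ and $n=2$, then $f_{\min}-\gamma_r\le C(f_{\max}-f_{\min})/r^3$ for all $r\ge1$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:rate} and scaling, we may assume that $r>2d$ and $f_{\max}-f_{\min}=1$. Let $k\in\{r-1,r\}$ be odd, and write the points of $\mathbb H$ as $(s,1-s)$. By the Markov--Luk\'acs theorem,
\[
f-f_{\min}g=\sigma_0+s(1-s)\sigma_1=\sigma_0+s\big[(1-s)^2\sigma_1\big]+(1-s)\big[s^2\sigma_1\big],
\]
with $\sigma_0\in\Sigma_d$ and $\sigma_1\in\Sigma_{d-2}$. Since $0\le s(1-s)\sigma_1\le1$ on $[0,1]$, the coefficients of $\sigma_1$ are bounded by $C$. By symmetry and \eqref{eq:gPi}, it suffices to show that $s\sigma+C/k^3\in\Sigma_{2k+2}+\cN_{2k+2}$ whenever $\sigma\in\Sigma_d$ has coefficients bounded by $C$.

In the basis $\binom kas^a(1-s)^{k-a}$, the coefficient of $s^j$ is $\prod_{l=0}^{j-1}\frac{a-l}{k-l}$. For $j\le d$, it differs from $(a/k)^j$ by at most $Ca/k^2$. As $\sigma(a/k)\ge0$, we get $\sigma+C_6s/k\in\cN_k$. With $c_k:=\binom{k+2}2^{-1}$,
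\[
s\sigma+\frac{C_6c_k}k=s\big(1-(1-s)^k\big)\sigma+s(1-s)^k\Big(\sigma+\frac{C_6s}k\Big)+\frac{C_6}k\big(c_k-s^2(1-s)^k\big).
\]
The first term is nonnegative on $\R$ because $k$ is odd, so it is SOS, of degree at most $2k+2$. The second term lies in $\cN_{2k+1}$, and the third in $\cN_{k+2}$.
\end{proof}

\section{Worst Case Examples}\label{sec:ex}
In this section, we show that the exponents of $r$ found above are optimal. Let $\pi$ be a finitely supported measure on $\R^n$ under which every monomial has a nonnegative integral. We call such a measure \textit{admissible}; its support need not lie in $\R^n_+$. Every element of $\Sigma^+_{\dd+2\eta}$ has a nonnegative integral under $\pi$. Hence
\begin{equation}\label{eq:test}
\gamma_\eta\le\frac{\int\Pi_{2\eta}f\,d\pi}{\int\Pi_{2\eta}g\,d\pi}
\end{equation}
whenever the denominator is positive. In all the examples, $\eta=(r,\dots,r)$ and $f_{\min}=0<f_{\max}$.

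\begin{example}\label{ex:main}
Let $a,b\in\R$, and put $u_\pm:=\frac12\exp(\pm b/\sqrt r)$. If $p=1$, $n\ge3$ and $d\ge4$, take
\[
f=x_1(x_2-x_3)^2(\e\tp\x)^{d-3},\qquad\x(a,b)=(a/r,u_+,u_-,0,\dots,0).
\]
If $p\ge2$, take
\[
f=x^{(1)}_1\big(x^{(2)}_1-x^{(2)}_2\big)^2\,\Pi_{\dd-(1,2,0,\dots,0)},
\]
and let $\x(a,b)$ have the groups $\x^{(1)}=(a/r,1,0,\dots,0)$, $\x^{(2)}=(u_+,u_-,0,\dots,0)$ and $\x^{(i)}=\e_1$ for $i>2$. In both cases, as $r\to\infty$, the values at $\x(a,b)$ satisfy
\[
\Pi_{2\eta}\to\exp(2a+b^2),\qquad r^2f\to ab^2,\qquad g\to g_0>0 .
\]
Let $\pi$ give the masses $1$, $\varepsilon$ and $1/(4\varepsilon)$ to $\x(-1,1)$, $\x(1,2)$ and $\x(1,0)$, where $\varepsilon:=\exp(-7)/8$. As a function of $(a,b)$, each monomial is a nonnegative multiple of $a^j\exp(tb)$ for some $j\in\mathbb N$ and $t\in\R$. Since $\varepsilon\exp(2t)+1/(4\varepsilon)\ge\exp(t)$, the measure is admissible. Moreover,
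\[
r^2\int\Pi_{2\eta}f\,d\pi\to-\exp(-1)+4\varepsilon\exp(6)=-\tfrac12\exp(-1),
\]
and the denominator in \eqref{eq:test} has a finite positive limit. Thus $\liminf r^2(f_{\min}-\gamma_r)>0$ for this fixed $f$.
\end{example}

\begin{example}[Horn Form]\label{ex:horn}
Let $p=1$, $d=2$ and $n\ge5$. The Horn form
\[
\phi(\xi):=(\xi_1+\dots+\xi_5)^2-4(\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_4+\xi_4\xi_5+\xi_5\xi_1)
\]
is copositive, but its matrix $\Phi$ is not the sum of a positive semidefinite matrix and a nonnegative matrix \cite{HN}. Adding an unused variable to such a form is a known way to obstruct certificates; see \cite{LV}, and \cite{BKS} for a quantitative use on the sphere.

By separation and a small perturbation, there is a positive definite matrix $X$ with positive entries such that $X_{55}=1$ and $\langle\Phi,X\rangle<0$. Choose a finitely supported probability measure on $\{\xi_5=1\}$ with second moment matrix $X$. Let $R\ge1$ bound the absolute values of the coordinates on its support. Add an atom of mass $(R/L)^3$ at $(L,L,L,L,1)$, where $L\ge R$, and call the result $\pi_0$. A monomial of degree $j$ in $\xi_1,\dots,\xi_4$ has a positive integral if $j\le2$, and an integral of at least $R^3L^{j-3}-R^j\ge0$ if $j\ge3$. So $\pi_0$ is admissible. Also $\int\phi\,d\pi_0=\langle\Phi,X\rangle+O(1/L)$. We may therefore fix a large $L$, and then a small $\varepsilon\in(0,1)$, such that
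\[
c_0:=-\varepsilon^2\,\frac{\int\exp(2\varepsilon\,\e\tp\xi)\,\phi(\xi)\,d\pi_0}{\int\exp(2\varepsilon\,\e\tp\xi)\,d\pi_0}>0 .
\]

For $n\ge6$, let $q:=\lfloor(n-1)/5\rfloor$ and $f:=\sum_{l=1}^q\phi(x_{5l-4},\dots,x_{5l})$. Let $\pi$ be the image of the product measure $\pi_0^{\otimes q}$ under the map
\[
(\xi^1,\dots,\xi^q)\mapsto(\varepsilon\xi^1/r,\dots,\varepsilon\xi^q/r,1,0,\dots,0).
\]
It is admissible. On its support, $\Pi_{2\eta}\to\prod_l\exp(2\varepsilon\,\e\tp\xi^l)$, $g\to1$ and $r^2f=\varepsilon^2\sum_l\phi(\xi^l)$. Hence \eqref{eq:test} gives $\liminf r^2(f_{\min}-\gamma_r)\ge qc_0$. The same computation applies with $(\e\tp\x)^2$ in place of $g$, and $f\le1$ on $\Delta_n$. So the factor $n^6$ in \eqref{eq:pos} cannot be replaced by $o(n)$.

For $n=5$, take $f:=\phi(x_1,\dots,x_4,\varepsilon x_5/r)$, which depends on $r$ and has $f_{\max}\le5$. Let $\pi$ be the image of $\pi_0$ under $\xi\mapsto(\varepsilon\xi_1/r,\dots,\varepsilon\xi_4/r,1)$. In the same way, $\liminf r^2(f_{\min}-\gamma_r)\ge c_0$.
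\end{example}

\begin{example}\label{ex:binary}
Let $p=1$, $n=2$ and $d\ge4$. Take $f:=x_1(x_1-x_2/r)^2x_2^{d-3}$, which depends on $r$ and has $f_{\max}\le1$. The measure with unit masses at $(\pm1/r,1)$ is admissible, and \eqref{eq:test} gives
\[
\liminf r^3(f_{\min}-\gamma_r)\ge\frac{4\exp(-2)}{\exp(2)+\exp(-2)}>0 .
\]
\end{example}

For a given format, define the \textit{worst case error} of order $r$ by
\[
\mathcal E_r:=\sup\Big\{\frac{f_{\min}-\gamma_r}{f_{\max}-f_{\min}}\colon f\text{ is a multi-form of degree }\dd\text{ with }f_{\max}>f_{\min}\Big\}.
\]

\begin{theorem}[Exact Rates]\label{thm:exact}
Fix dimensions $n_1,\dots,n_p\ge2$ and even degrees $d_1,\dots,d_p\ge2$. As $r\to\infty$,
\[
\mathcal E_r=\begin{cases}
0,&\text{if }p=1,\ d=2\text{ and }n\le4,\\
\Theta(r^{-3}),&\text{if }p=1,\ d\ge4\text{ and }n=2,\\
\Theta(r^{-2}),&\text{in all other cases}.
\end{cases}
\]
\end{theorem}

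\begin{proof}
By Diananda's theorem \cite{Di}, a copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix. Applied to $f-f_{\min}g$, it gives the first case. The second case follows from Proposition~\ref{prop:binary} and Example~\ref{ex:binary}. In the third case, the upper bound is Theorem~\ref{thm:rate}. The lower bound is given by Example~\ref{ex:horn} if $p=1$ and $d=2$, and by Example~\ref{ex:main} otherwise.
\end{proof}

\section{Conclusions}\label{sec:con}
This article determined the worst case convergence rate of the DNN hierarchy of \cite{HST} in every format of even degrees. Apart from two small families, the rate is exactly $r^{-2}$. A single semidefinite block thus doubles the exponent of P\'olya's linear programming bounds. On the other hand, the rate $r^{-4}$ announced in \cite{BGH} for hierarchies with localizing matrices cannot be reached by the DNN hierarchy.

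The results are sharp in $r$, but we have not determined the best dependence on the dimensions. The smallest possible exponent of $n$ in Theorem~\ref{thm:pos} lies between $1$ and $6$. Our bounds are also of interest only at higher orders, and they do not improve the approximation bound of \cite{HST} for the relaxation of order zero.

\begin{thebibliography}{99}
\bibitem{BKS} L. Baldi, K. Kozhasov and L. Slot, \textit{Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations}, arXiv:2612.39852.
\bibitem{BGH} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, \textit{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.
\bibitem{dKLP} E. de Klerk, M. Laurent and P. A. Parrilo, \textit{A PTAS for the minimization of polynomials of fixed degree over the simplex}, Theoret. Comput. Sci. 361 (2006), 210--225.
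\bibitem{Di} P. H. Diananda, \textit{On non-negative forms in real variables some or all of which are non-negative}, Proc. Cambridge Philos. Soc. 58 (1962), 17--25.
\bibitem{FF} K. Fang and H. Fawzi, \textit{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program. 190 (2021), 331--360.
\bibitem{FP} C. Fefferman and D. H. Phong, \textit{On positivity of pseudo-differential operators}, Proc. Natl. Acad. Sci. USA 75 (1978), 4673--4674.
\bibitem{Gl} G. Glaeser, \textit{Racine carr\'ee d'une fonction diff\'erentiable}, Ann. Inst. Fourier 13 (1963), 203--210.
\bibitem{HN} M. Hall and M. Newman, \textit{Copositive and completely positive quadratic forms}, Proc. Cambridge Philos. Soc. 59 (1963), 329--339.
\bibitem{HST} S. Hu, D. Sun and K.-C. Toh, \textit{Best nonnegative rank-one approximations of tensors}, SIAM J. Matrix Anal. Appl. 40 (2019), 1527--1554. Numbering refers to arXiv:1810.13372.
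\bibitem{LS} M. Laurent and L. Slot, \textit{An effective version of Schm\"udgen's Positivstellensatz for the hypercube}, Optim. Lett. 17 (2023), 515--530.
\bibitem{LV} M. Laurent and L. F. Vargas, \textit{Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph}, Math. Oper. Res. 48 (2023), 1017--1043.
\bibitem{Mag} V. Magron, \textit{Convergence rates for polynomial optimization on set products}, arXiv:2505.18580.
\bibitem{NS} J. Nie and M. Schweighofer, \textit{On the complexity of Putinar's Positivstellensatz}, J. Complexity 23 (2007), 135--150.
\bibitem{PR} V. Powers and B. Reznick, \textit{A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra}, J. Pure Appl. Algebra 164 (2001), 221--229.
\bibitem{Ro} R. T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, 1970.
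\bibitem{SH} A. Shashua and T. Hazan, \textit{Non-negative tensor factorization with applications to statistics and computer vision}, Proc. 22nd International Conference on Machine Learning (2005), 792--799.
\bibitem{Slot} L. Slot, \textit{Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel}, SIAM J. Optim. 32 (2022), 2612--2635.
\bibitem{Sz} G. Szeg\H o, \textit{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{ZG} Y. Zhao and T. Gan, \textit{Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares}, arXiv:2610.26976.
\end{thebibliography}
\end{document}
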